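# Binary Search Is Complete for the Operators on Integer Sets Definable with Cardinalities and Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language $\mathcal L_{[\,]}$ of Cristiá and Rossi combines finite sets, cardinalities and integer intervals. It defines operators, such as the $i$-th smallest element of a set, by formulas with local variables. We determine all the operators definable in this way whose arguments and results are integers or finite sets of integers. The total ones are exactly those obtained from Boolean operations, intervals, cardinality, minimum, maximum and Presburger functions by composition and by binary search on monotone conditions. The same terms provide quantifier-free interpolants when the shared variables are of those two kinds. No finite library of total definable operators suffices for either purpose. Finally, each fixed definable operator can be evaluated with $O(\log r)$ arithmetic operations, however deeply its searches are nested, given a sorted table of the $r$ runs of its arguments with prefix counts. This bound is optimal.

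**Keywords:** set theory, integer intervals, Beth definability, interpolation, program synthesis

## 1 Introduction

In set-based specification, an operation is usually described by a property of its result. Verification tools must then negate such descriptions, compute interpolants between them, and sometimes run them. For sets with cardinalities over an unordered universe, quantifier elimination supports all three tasks [5, 11, 13, 14].

Cristiá and Rossi [4] study a language, $\mathcal L_{[\,]}$, that also has integer intervals with variable limits. They define in it the minimum of a set, its $i$-th smallest element, its partition around a number, and several other operators. Each definition has its own choice of existentially quantified local variables, and in this language such variables cannot always be eliminated. This suggests a question: *which operators can be defined in this way, and are they all combinations of a few basic ones?*

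We answer it for operators whose arguments and results are integers or finite sets of integers. Local variables are unrestricted and may denote nested sets. Let $\mathcal L_\mu$ be the language of terms built from the elementary set and arithmetic operations and one further construct: the least element of an interval that satisfies a monotone condition. We prove the following.

1. Any two disjoint definable relations are separated by a computable quantifier-free formula of $\mathcal L_\mu$ (Theorem 1).
2. Every definable operator agrees on its domain with a computable term of $\mathcal L_\mu$, and every term is definable (Theorem 2).
3. No finite set of total definable operators can replace the search construct in either statement (Theorem 3).
4. Every fixed definable operator can be evaluated on its domain with logarithmically many arithmetic operations, given a sorted table of prefix counts (Theorem 4). For a single set argument, its sorted array is enough.

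The interpolation theorems we know for related theories allow either cardinalities [16] or an order on the underlying elements [8], but not both. The constants in Theorem 4 depend on the formula and can be very large. We report no implementation.

*Structure of the paper.* Section 2 gives an example and the main ideas. Section 3 introduces a normal form and the language $\mathcal L_\mu$. Interpolants are constructed in Section 4 and explicit definitions in Section 5. Section 6 treats finite libraries, and Section 7 gives the evaluation algorithm. Earlier work is discussed in Section 8, and Section 9 concludes. The normal form is proved in Appendix A.

## 2 Motivation

Suppose that a fixed number $q$ of elevators serve floors $1,\dots,n$, and that $S$ is the set of requested floors. Elevator $i$ is assigned the zone $[x_{i-1}+1,x_i]$. A round trip for the zone $[x+1,y]$ takes time
$$cost(x,y)=2y+3\,|S\cap[x+1,y]|.$$
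We want the least $T$ such that some zoning keeps every trip within time $T$. This seems to need a quantifier over all zonings. Yet for $n\ge1$ the following formula defines $T$, with the $x_i$ and $y_i$ local:
$$
\begin{aligned}
&0=x_0\le\dots\le x_q=n\ \land\ \textstyle\bigwedge_i cost(x_{i-1},x_i)\le T\\
{}\land{}\ &0=y_0\le\dots\le y_q<n\ \land\ \textstyle\bigwedge_i cost(y_{i-1},y_i+1)\ge T .
\end{aligned}
$$
Indeed, a zoning with all costs below $T$ would satisfy $x_i\le y_i$ by induction, and so would not reach floor $n$. For the optimal $T$, suitable $y_i$ are obtained by making each zone as long as possible at a cost below $T$.

The formula only checks a guess. It inspects $S$ through the number of its elements below a few guessed points. Our results turn any such check into an algorithm, provided that it determines its output.

The first idea is to view the prefix counts of the arguments as a monotone lattice path. A formula then says that the path passes through a bounded number of points satisfying a Presburger condition. Points that form a chain always lie on a common path. Hence guesses that support incompatible answers must contain incomparable points. The second idea is that such conflicts can be located by greedy sweeps, one guessed point at a time. Each step of a sweep is a binary search.

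## 3 $\mathcal L_\mu$: a language for the definable operators

### 3.1 Definable relations

We recall $\mathcal L_{[\,]}$ from [4]. Its sorts are integers, ur-elements, and hereditarily finite sets, whose elements may have any sort. Integer terms are linear. Set terms are variables, $\emptyset$, $\{x\sqcup A\}$ (denoting $\{x\}\cup A$) and $[i,j]$ (empty if $j<i$). Formulas are built with $\land$ and $\lor$ from the constraints $=$, $\ne$, $\in$, $\notin$, $\le$, $un(A,B,C)$ (that is, $C=A\cup B$), $A\parallel B$ (disjointness) and $size(A,i)$.

Terms for ur-elements have only ur-elements as arguments. We use only that systems of equations and disequations between such terms are decidable. This holds whether their symbols are free constructors or uninterpreted.

An *integer set* is a finite subset of $\mathbb Z$. From now on $\bar A=(A_1,\dots,A_d)$ ranges over integer sets and $\bar z$ over integers.

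**Definition 1 (Definability).** A relation $R(\bar A,\bar z)$ is *definable* if there is an $\mathcal L_{[\,]}$ formula such that $R(\bar A,\bar z)$ holds exactly when the formula is true for some values of its other, *local*, variables. It is *negatable* if $R$ and $\lnot R$ are both definable. An *operator* is a partial function $f(\bar A,\bar z)$ with values in the integers or in the integer sets. It is definable if its graph is. ∎

Definable relations are closed under conjunction, disjunction and projection. For projection, note that $B\subseteq[i,j]$, with $i,j$ local, says that $B$ is an integer set.

We use two classical facts about Presburger arithmetic. It has effective quantifier elimination once congruences are allowed. Its definable functions are, effectively, affine with rational coefficients on each of finitely many definable pieces; this follows from semilinearity [9].

### 3.2 Profiles and normal forms

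The *colour* of an integer $x$ is $\{i : x\in A_i\}$. Let $V_a$ be the set of integers of colour $a$.

**Definition 2 (Profile and frame).** The *profile* of $\bar A$ maps $x\in\mathbb Z$ to the vector $p(x)$, indexed by colours, given by
$$p_a(x)=|\{y\in V_a : y<x\}|\quad(a\ne\emptyset),\qquad p_\emptyset(x)=x-\sum_{a\neq\emptyset}p_a(x).$$
A *frame* of $\bar A$ is a pair $\ell<h$ such that every $A_i$ is contained in $[\ell,h-1]$. ∎

The coordinates of $p(x)$ add up to $x$. If $x$ has colour $a$, then $p(x+1)-p(x)$ is the unit vector $\varepsilon_a$. Thus $p$ is increasing for the componentwise order, which is the only order on vectors that we use.

A tuple of integer vectors $(v,w,u_1,\dots,u_k)$ is *admissible* if $v$ is a multiple of $\varepsilon_\emptyset$, $v\le w$, $v\ne w$, and the $u_i$ are pairwise comparable and lie between $v$ and $w$.

**Lemma 1 (Realization).** *Every admissible tuple equals $(p(\ell),p(h),p(x_1),\dots,p(x_k))$ for the profile $p$ of some $\bar A$, some frame $(\ell,h)$ of $\bar A$, and some $x_i\in[\ell,h]$.*

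*Proof.* Let $\ell$ and $h$ be the coordinate sums of $v$ and $w$. Walk from $v$ to $w$ by steps $\varepsilon_a$, visiting the $u_i$ in increasing order. Give $\ell,\dots,h-1$ the colours of the successive steps, and give all other integers the colour $\emptyset$. ∎

**Lemma 2 (Normal form).** *From a formula defining $R(\bar A,\bar z)$ one can compute $k\ge1$ and a Presburger formula $\rho(\bar z,v,w,u_1,\dots,u_k)$, true only when $(v,w,\bar u)$ is admissible, with the following property. For all $\bar A,\bar z$ and every frame $(\ell,h)$ of $\bar A$,*
$$R(\bar A,\bar z)\iff\exists x_1,\dots,x_k\in[\ell,h]:\ \rho\bigl(\bar z,p(\ell),p(h),p(x_1),\dots,p(x_k)\bigr).$$

The proof is in Appendix A. We call $\rho$ a *normal form* of *width* $k$, and the $x_i$ *witnesses*. The width can be increased by repeating a witness.

**Remark 1.** By Lemmas 1 and 2, $R$ is nonempty if and only if $\rho$ is satisfiable. This recovers the decidability result of [4]. We do not rely on the algorithm given there, because its last step, as printed, tries only the solutions that minimize the sum of the cardinalities. For
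$$A\subseteq[1,m]\land size(A,n)\land size(B,m)\land 5\le n$$
that minimum, which is computed without the inclusion, is $5$. The formula is satisfiable, but only with $n+m\ge10$. ∎

**Lemma 3 (Splicing).** *Let $\rho,\rho'$ be normal forms of $R,S$. Suppose that $\rho(\bar z,v,w,\bar u)$ and $\rho'(\bar z',v,w,\bar u')$ hold, and that every $u_i$ is comparable with every $u'_j$. Then some $\bar A'$ satisfies both $R(\bar A',\bar z)$ and $S(\bar A',\bar z')$.*

*Proof.* The tuple $(v,w,\bar u,\bar u')$ is admissible. Apply Lemma 1 and then Lemma 2. ∎

The *blocks* of a finite set $X\subseteq\mathbb Z$ are the intervals $[c,c'-1]$, for $c<c'$ consecutive in $X$. An interval $J$ is *homogeneous* for $(\bar A,B)$ if each $V_a\cap J$ is contained in $B$ or disjoint from $B$. Colours here refer to $\bar A$.

**Lemma 4 (Set-valued operators).** *Let $f$ be a definable operator and let $B=f(\bar A,\bar z)$ be a set. Let $X$ consist of a frame of $(\bar A,B)$ and witnesses for a normal form of the graph of $f$. Then every block of $X$ is homogeneous.*

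*Proof.* Otherwise some block contains $x\in B$ and $x'\notin B$ of the same colour. Put $B'=(B\setminus\{x\})\cup\{x'\}$. The tuples $(\bar A,B)$ and $(\bar A,B')$ share the frame, and their profiles agree on $X$. Lemma 2 gives $B'=f(\bar A,\bar z)$, a contradiction. ∎

### 3.3 Syntax and semantics of $\mathcal L_\mu$

**Definition 3 ($\mathcal L_\mu$).** Variables range over integers and integer sets. Terms and formulas are generated simultaneously as follows.

- Set terms are variables, $[i,j]$, $A\cup B$, $A\cap B$ and $A\setminus B$.
- Integer terms are variables, $|A|$, $\min A$, $\max A$, $g(i_1,\dots,i_n)$ for a total Presburger-definable function $g$, and *searches* $\mu x\in[i,j].\,\varphi$.
- Formulas are Boolean combinations of inequalities between integer terms.

A search is allowed only if $\varphi(x)\Rightarrow\varphi(x+1)$ holds for all values of all variables. It denotes the least $x\in[i,j]$ satisfying $\varphi$, or $j+1$ if there is none. We set $\min\emptyset=\max\emptyset=0$. ∎

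**Example 1.** For $1\le i\le|A|$, the $i$-th smallest element of $A$ is $\mu x\in[\min A,\max A].\ i\le|A\cap[\min A,x]|$. ∎

**Lemma 5 (Soundness).** *Every term of $\mathcal L_\mu$ denotes a total definable operator, and every formula denotes a negatable relation. The definitions are computable. Well-formedness and satisfiability in $\mathcal L_\mu$ are decidable.*

*Proof.* We use induction, naming subterms by local variables. If $A=C\cup D$ and $B=C\cup E$ with $C,D,E$ pairwise disjoint, then $C=A\cap B$ and $D=A\setminus B$. The equation $y=\min A$ is defined by
$$(A=\emptyset\land y=0)\lor(y\in A\land A\subseteq[y,j])$$
with $j$ local, and $\max$ is symmetric. Presburger relations are existentially definable, by quantifier elimination. By monotonicity, $y=\mu x\in[i,j].\,\varphi$ is equivalent to
$$(j<i\land y=j+1)\ \lor\ \bigl(i\le y\le j+1\land(y=i\lor\lnot\varphi(y-1))\land(y=j+1\lor\varphi(y))\bigr).\tag{1}$$
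Since terms are total, an inequality between terms and its negation are both definable.

Satisfiability is then decidable by Remark 1. A search is well formed exactly when $\varphi(x)\land\lnot\varphi(x+1)$ is unsatisfiable. ∎

Each search can thus be regarded as a function symbol with the quantifier-free defining axiom (1). This is the sense in which $\mathcal L_\mu$ is quantifier-free.

## 4 An interpolation procedure for $\mathcal L_{[\,]}$

### 4.1 Envelopes

Fix a relation $R(\bar A,\bar z)$ with a normal form $\rho$ of width $k$, and an integer $t\ge1$. We use the frame $\ell=\min\bigcup_iA_i$, $h=\max\bigcup_iA_i+1$. Both $\ell$ and $h$ are terms. So is each coordinate of $p(x)$, because $p_a(x)=|V_a\cap[\ell,x-1]|$ for $a\ne\emptyset$.

For an interval given by its limits, put
$$\operatorname{box}[b,c]=\{u : p(b)\le u\le p(c)\}.$$
A *$t$-division* is a sequence $\ell=c_0\le c_1\le\dots\le c_{t+1}=h$. Its *pieces* are the intervals $[c_i,c_{i+1}]$.

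**Definition 4 (Envelope).** Predicates $H_k,\dots,H_0$, with parameters $\bar A,\bar z$, are defined as follows.

- $H_k(I_1,\dots,I_k)$ holds if $\rho(\bar z,p(\ell),p(h),\bar u)$ holds for some $\bar u$ with $u_i\in\operatorname{box}I_i$ for all $i$.
- $H_{j-1}(I_1,\dots,I_{j-1})$ holds if every $t$-division has a piece $I$ such that $H_j(I_1,\dots,I_{j-1},I)$.

The *$t$-th envelope* $R^{[t]}(\bar A,\bar z)$ is the predicate $H_0$. ∎

Each $H_j$ stays true when a left limit is decreased or a right limit is increased. This holds for $H_k$ because $p$ is increasing, and it passes from $H_j$ to $H_{j-1}$.

### 4.2 Eliminating the divisions

**Lemma 6.** *Each $H_j$ is expressed by a computable formula of $\mathcal L_\mu$.*

*Proof.* $H_k$ is a Presburger condition on $\bar z$ and finitely many values of $p$, so it is a formula. Assume that $H_j$ is a formula and write $G(b,c)$ for $H_j(I_1,\dots,I_{j-1},[b,c])$. Since $G$ is monotone in $c$, the following are terms:
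$$b_0=\ell,\qquad b_{i+1}=\bigl(\mu c\in[b_i+1,h].\ G(b_i,c)\bigr)-1\qquad(0\le i\le t).$$
They satisfy $b_i\le b_{i+1}\le h$. We claim that $H_{j-1}$ is equivalent to $b_{t+1}<h$.

Suppose $b_{t+1}=h$. Then the $b_i$ form a $t$-division, and $G$ fails on each piece with $b_i<b_{i+1}$. As $\ell<h$, every one-point piece is contained in such a piece, so $G$ fails on it too. Hence $H_{j-1}$ is false.

Conversely, suppose $G$ fails on all pieces of a $t$-division $(c_i)$. We show $b_i\ge c_i$ by induction on $i$. If $b_i\ge c_{i+1}$, the step is immediate. Otherwise $[b_i,c_{i+1}]\subseteq[c_i,c_{i+1}]$, so $G(b_i,c)$ fails for all $c\le c_{i+1}$, and $b_{i+1}\ge c_{i+1}$. Hence $b_{t+1}=h$. ∎

### 4.3 Envelopes are interpolants

**Theorem 1 (Interpolation).** *Let $R(\bar A,\bar z)$ and $S(\bar A,\bar z)$ be disjoint definable relations, and let $S$ have a normal form of width $t$. Then $R\Rightarrow R^{[t]}$ and $R^{[t]}\Rightarrow\lnot S$.*

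*Proof.* Suppose $R$ holds with witnesses $x_1,\dots,x_k$. We claim that $H_j(I_1,\dots,I_j)$ holds whenever $x_i\in I_i$ for all $i\le j$. For $j=k$, take $u_i=p(x_i)$. The claim passes from $j$ to $j-1$ because every division has a piece containing $x_j$. For $j=0$ we obtain $R^{[t]}$.

Now suppose that $R^{[t]}$ and $S$ both hold. The witnesses of $S$, sorted as $c_1\le\dots\le c_t$, determine a $t$-division. Unfold Definition 4 $k$ times, always with this division. We obtain pieces $I_1,\dots,I_k$ and vectors $u_i\in\operatorname{box}I_i$ such that $\rho(\bar z,p(\ell),p(h),\bar u)$.

No $c_j$ lies strictly between the limits of a piece. Therefore $p(c_j)\le u_i$ or $u_i\le p(c_j)$, for all $i$ and $j$. By Lemma 3 the relations $R$ and $S$ intersect, a contradiction. ∎

Consequently, two jointly unsatisfiable $\mathcal L_{[\,]}$ formulas whose shared variables range over integers and integer sets have a computable interpolant in $\mathcal L_\mu$. It depends on the second formula only through its width and the list of shared variables. By Lemma 5 the theorem also applies to formulas of $\mathcal L_\mu$, so this language is closed under interpolation.

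## 5 $\mathcal L_\mu$ is complete for the definable operators

**Theorem 2 (Explicit definability).** *From a definition of an operator $f(\bar A,\bar z)$ one can compute a term of $\mathcal L_\mu$ that agrees with $f$ on its domain. Hence a total operator is definable if and only if it is denoted by a term.*

*Proof.* *Integer values.* Let $\rho(\bar z,y,v,w,\bar u)$ be a normal form, of width $k$, of $y=f(\bar A,\bar z)$. Let $R(\bar A,\bar z,y)$ say that $f(\bar A,\bar z)$ is defined and at most $y$. Let $S(\bar A,\bar z,y)$ say that it is defined and greater than $y$. These relations are disjoint. They have the normal forms
$$\exists y'\le y\ \rho(\bar z,y',v,w,\bar u)\qquad\text{and}\qquad\exists y'>y\ \rho(\bar z,y',v,w,\bar u),$$
both of width $k$. By Theorem 1, on the domain of $f$,
$$R^{[k]}(\bar A,\bar z,y)\iff f(\bar A,\bar z)\le y.$$
The first normal form is monotone in $y$, and Definition 4 preserves this property. So $R^{[k]}$ is monotone in $y$ on all inputs, including those outside the domain.

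It remains to bound the search. Let $\beta(\bar z,v,w)$ be the least $\beta\ge0$ such that, for every $\bar u$, if $\rho$ holds for some $y$ then it holds for some $y\in[-\beta,\beta]$. It exists because only finitely many $\bar u$ are admissible with $v,w$, and it is Presburger-definable. Now take $v=p(\ell)$, $w=p(h)$ and $u_i=p(x_i)$ for actual witnesses $x_i$. The only $y$ satisfying $\rho$ is then $f(\bar A,\bar z)$. Thus, with $\beta=\beta(\bar z,p(\ell),p(h))$,
$$f(\bar A,\bar z)=\mu y\in[-\beta,\beta].\ R^{[k]}(\bar A,\bar z,y).$$

*Set values.* Let the graph have width $k$. Consider the following terms in $\bar A$ and $B$, for $0\le i\le k$:
$$y_0=\min B,\qquad y_{i+1}=\mu y\in[y_i,\max B].\ \text{“}[y_i,y]\text{ is not homogeneous”}.$$
The condition is monotone in $y$, and it is expressible by cardinalities of Boolean combinations. Let $\gamma_{i,a}$ be $1$ if $B$ meets $V_a\cap[y_i,y_{i+1}-1]$, and $0$ otherwise. This is also a term.

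Suppose $B=f(\bar A,\bar z)\ne\emptyset$. By Lemma 4, $[\min B,\max B]$ splits into at most $k+1$ homogeneous intervals. Subintervals of homogeneous intervals are homogeneous, so the greedy choice of the $y_i$ reaches $y_{k+1}=\max B+1$. Hence
$$B=\bigcup_{i=0}^{k}\ \bigcup_{a:\ \gamma_{i,a}=1}V_a\cap[y_i,y_{i+1}-1].\tag{2}$$
This also holds when $B=\emptyset$.

By Lemma 5, substituting $f(\bar A,\bar z)$ for $B$ turns each $y_i$ and $\gamma_{i,a}$ into a definable integer-valued operator. The first part of the proof expresses these by terms in $\bar A,\bar z$. Then (2) is a term too: when $\gamma_{i,a}=0$, a Presburger function replaces the corresponding interval by $[1,0]$.

The last assertion follows from Lemma 5. ∎

**Corollary 1 (Negation).** *A relation $R(\bar A,\bar z)$ is negatable if and only if it is expressed by a formula of $\mathcal L_\mu$.*

*Proof.* Use Lemma 5, and Theorem 1 with $S=\lnot R$. ∎

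## 6 Expressiveness of finite libraries

One might hope that finitely many searches, such as that of Example 1, generate all the others. We show that they do not. For $q\ge1$ define
$$res_q(A,n,\theta)=\mu x\in[0,n-1].\ \theta\le\sum_{j=0}^{q-1}\bigl|A\cap[jn,jn+x]\bigr|.$$
For $A\subseteq[0,qn-1]$ and $1\le\theta\le|A|$, this is the $\theta$-th smallest residue modulo $n$ of the elements of $A$, counted with multiplicity.

Let $\mathcal O$ be a finite set of total definable operators. An *$\mathcal O$-program* is a deterministic program with integer and set registers. Arbitrary computations and tests on integers are free. Sets are inspected and constructed only through *calls* to operators in $\mathcal O$.

**Theorem 3 (No finite basis).** *Let the graphs of the operators in $\mathcal O$ have normal forms of width at most $k$. Let $q\ge k+3$, $m\ge0$ and $n=4(4q^2)^m$. Every $\mathcal O$-program that computes the parity of $res_q$ makes more than $m$ calls on some input $(A,n,qn/4)$ with $A\subseteq[0,qn-1]$.*

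*Proof.* Fix $\theta=qn/4$. For a finite $X\supseteq\{0,qn\}$, let $[A]_X$ be the class of sets $A'\subseteq[0,qn-1]$ that have as many elements as $A$ in each block of $X$. A *template* chooses, for each block $J$, one of the expressions $\emptyset$, $J\cap A'$, $J\setminus A'$ and $J$. Its value at $A'$ is the union of the chosen sets.

An initial part of the computation is *settled* on $[A]_X$ if all inputs in this class follow the same instructions with the same integer values, and each set register is given by one template throughout the class. The empty computation is settled for $X=\{0,qn\}$.

*One more call can be settled by adding at most $k+2$ points to $X$.* Run the call on input $A$. Add to $X$ a frame and witnesses for the resulting tuple in the graph of the operator, obtaining $X'$. The old templates refine to templates over $X'$.

If the result is a set, it is the value at $A$ of a template over $X'$. Indeed, it is empty outside the frame. Within a block inside the frame, membership in the result depends only on membership in the arguments, by Lemma 4, and this in turn depends only on membership in $A$.

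Now evaluate all the templates at some $A'\in[A]_{X'}$. This merely permutes, within each block, the colours of the tuple formed by the set arguments and the result, if that is a set. So the frame remains a frame and the profile is unchanged on $X'$. By Lemma 2, the call returns the same integer, or the value of the same template. The claim follows.

*The adversary.* For $0\le j<q$ and $0\le x<n$, say that $jn+x$ has *track* $j$ and *offset* $x$. We maintain $A$, $X$ and even numbers $c,L$, with $[c-L,c+L]\subseteq[0,n]$, such that the computation so far is settled on $[A]_X$ and:

1. no point of $X$ has an offset strictly between $c-L$ and $c+L$;
2. among the integers with offset in $[c-L,c+L-1]$, the set $A$ contains exactly the even ones;
3. exactly $\theta$ elements of $A$ have offset below $c$.

Initially $A$ consists of all even numbers in $[0,qn-1]$, $X=\{0,qn\}$, and $c=L=n/2$. Each of the first $m$ calls will replace $L$ by the even number $L'=L/(4q^2)$.

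Settle the call, adding fewer than $q$ points. Some track $j$ receives no new point with offset strictly between $c-L$ and $c+L$. The $q$ open intervals of radius $L'$ centred at $c+2iL'$, for $0\le i<q$, are disjoint. So one of them, with centre $c'=c+2iL'$, contains the offset of no new point. Note that
$$[c'-L',c'+L']\subseteq[c-L/2,c+L/2].$$

At present $\theta+qiL'$ elements of $A$ have offset below $c'$. In track $j$, move $qiL'$ elements from even offsets in $[c-L,c-L/2-1]$ to odd offsets in $[c+L/2,c+L-1]$. This is possible because $qiL'\le L/4$. All the positions involved lie in one block of $X'$, so the class $[A]_{X'}$ does not change. Conditions 1–3 now hold for $X',c',L'$.

Suppose the program halts after at most $m$ calls. Then $L\ge2$, and conditions 2 and 3 give $res_q(A,n,\theta)=c-2$. Replace the element $c-2$ of $A$ by $c-1$. By condition 1 the new set is in the same class, so the program gives the same answer. But the value of $res_q$ is now $c-1$. ∎

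A fixed term or quantifier-free formula is evaluated with a bounded number of calls. We may also enlarge $\mathcal O$ to contain the elementary set operations. This gives the following.

**Corollary 2.** *For every finite set $\mathcal O$ of total definable operators there is a $q$ such that $res_q$ is not a composition of members of $\mathcal O$, and the definable relations “$res_q$ is even” and “$res_q$ is odd” have no quantifier-free interpolant over $\mathcal O$. This remains true if all functions and predicates on integers are allowed.*

## 7 Evaluation in logarithmic time

The terms of Theorem 2 nest searches to a depth that grows with the width. Evaluating them literally costs a corresponding power of a logarithm. We now show that one logarithm is enough.

### 7.1 The algorithm

A *table* of size $r$ for $\bar A$ lists integers $b_0\le\dots\le b_r$ and the vectors $p(b_i)$. Here $(b_0,b_r)$ must be a frame, and the colour must be constant on each *run* $[b_{i-1},b_i-1]$. For a single set $\{a_1<\dots<a_s\}$ one can take $a_1,a_1+1,\dots,a_s,a_s+1$. Each entry of this table is obtained from the sorted array in constant time.

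We charge unit cost for table look-ups, pointer operations, and addition, subtraction, comparison and division by constants on integers.

Let $f$ be integer-valued, and let $\rho$ be a normal form of its graph, of width $k$. The algorithm keeps a list of binary trees whose leaves, from left to right, are the intervals $[b_0,b_1],\dots,[b_{r-1},b_r]$. The *cell* of a tree is the union of its leaves. A *candidate* is a pair $(y,\bar u)$ such that $\rho(\bar z,y,p(b_0),p(b_r),\bar u)$ holds and each $u_i$ lies in the box of some cell.

**Algorithm 1 (Split and pair).**

```
start with one balanced tree
loop
    repeat 2k times                                    [one round]
        if all candidates have the same y, return y
        choose at most 2k trees whose boxes contain the vectors
            of two candidates with different y
        replace each chosen tree that is not a leaf by its two subtrees
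    join trees 1 and 2 under a new root, trees 3 and 4, and so on
```

### 7.2 Correctness and complexity

**Theorem 4 (Evaluation).** *Fix a definable operator $f$. Given $\bar z$ and a table of size $r\ge2$ for $\bar A$, with $(\bar A,\bar z)$ in the domain of $f$, the value $f(\bar A,\bar z)$ can be computed in $O(\log r)$ steps. A set value is returned as the bounded list of integers $y_i,\gamma_{i,a}$ in (2).*

*Proof.* The $y_i$ and $\gamma_{i,a}$ are definable operators, so it suffices to treat integer values. Let $y^*$ be the true value, with witnesses $x_1,\dots,x_k$ for the frame $(b_0,b_r)$. The pair $(y^*,(p(x_j))_j)$ is always a candidate. Hence any returned value is correct.

For each $j$, fix a leaf containing $x_j$. Let $\Delta$ be the sum of the depths of these $k$ leaves in their current trees. Initially $\Delta\le k\lceil\log_2r\rceil$.

Consider a round that does not return. One of its two candidates $(y,\bar u)$ has $y\ne y^*$. Since $f$ is single-valued, Lemma 3 shows that some $u_i$ is incomparable with some $p(x_j)$. Let $[c,c']$ be a chosen cell whose box contains $u_i$. Then $c<x_j<c'$, so the leaf fixed for $x_j$ belongs to the tree of this cell. That tree is not a leaf, because the box of a leaf is totally ordered and would contain both $u_i$ and $p(x_j)$. The tree is therefore split, and $\Delta$ decreases by at least one.

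A joining pass increases $\Delta$ by at most $k$. After $N$ rounds that do not return,
$$0\le\Delta\le k\lceil\log_2r\rceil-N+k\Bigl\lfloor\frac N{2k}\Bigr\rfloor .$$
Hence $N\le2k\lceil\log_2r\rceil$.

Between two joining passes at most $4k^2$ trees are added. By induction there are at most $4k^2$ trees after each pass, and at most $8k^2$ at any time. The initial tree is represented implicitly by ranges of indices, and each new root stores its range and two pointers. So a split or a pass takes constant time.

Finally, a round examines a bounded number of tuples of cells. For each it tests a fixed Presburger condition on $\bar z$ and a bounded number of table entries. By quantifier elimination this takes constant time. The returned $y$ is a fixed Presburger-definable function of such data, so it also takes constant time. ∎

**Remark 2.** The bound is optimal. Reading an entry of a sorted array is a call to a definable operator, by Example 1. So for large $q$, Theorem 3 gives a logarithmic lower bound for $res_q$, even when a prescribed finite library of total definable operators is available at unit cost. ∎

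Theorem 4 also yields a test for undefinability.

**Corollary 3.** *The sum of the elements of an integer set, the number of its maximal intervals, and the length of the longest one are not definable. The definable relation $\exists x\,(x\in A\land x+1\in A)$ is not negatable.*

*Proof.* The characteristic function of a negatable relation is a definable operator, so Theorem 4 would apply in all four cases. For large $s$, an algorithm that reads $O(\log s)$ entries of the array $2,4,\dots,2s$ misses some entry $2i$ with $i<s$. Replacing that entry by $2i+1$ changes all four answers. ∎

In particular, no term selects an $x$ with $x,x+1\in A$ whenever one exists. Thus Theorem 2 needs the output to be unique.

## 8 Related work

Sets with cardinalities over an unordered universe admit quantifier elimination [5, 14]. This underlies the interpolation results of Kapur, Majumdar and Zarba [11] and the synthesis procedure of Kuncak, Mayer, Piskac and Suter [13]. Raya and Ringeissen [16] prove uniform interpolation for an array fragment with cardinalities, again without an order on indices. Corollary 3 shows that elimination of existential quantifiers is not available in our setting, even with every total definable operator in the signature.

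For arrays, Bruttomesso, Ghilardi and Ranise [3] restore quantifier-free interpolation by adding one function symbol. Ghilardi, Gianola, Kapur and Naso [8] handle ordered indices, using the largest index at which two arrays differ. Their theory does not count indices. Theorems 1 and 3 show that, with both order and counting, interpolation can still be restored by total definable operators, but only by infinitely many. Unlike [8], we do not treat interpolation in the presence of additional uninterpreted functions.

Theorem 2 is an effective Beth-style theorem. Benedikt, Pradic and Wernhard [1] prove one for nested relations, with the nested relational calculus as target. Their logic has neither cardinalities nor integer intervals.

The normal form uses established techniques. Counting Venn regions between guessed points follows the approach to ordered sets of Kuncak, Piskac and Suter [15]. The removal of nesting is in the tradition of multi-level syllogistic [6].

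The sweeps of Section 4 were suggested by the theorem of Gyárfás and Lehel on piercing families of multiple intervals [10]. Algorithm 1 builds on the classical argument that conflicting certificates yield a shallow decision tree; see Blum and Impagliazzo [2]. Its joining pass resembles that of pairing heaps [7]. Kirkpatrick and Snoeyink [12] avoid nested binary search in certain fixed-point problems for two or three functions. Theorem 4 does so for every operator of the present language.

## 9 Conclusions and future work

On integers and integer sets, the total operators definable in $\mathcal L_{[\,]}$ are exactly those built by monotone search. They have a decidable syntax, provide interpolants, have no finite basis, and can be evaluated in logarithmic time on sorted tables.

Two questions remain open. The operators $res_q$ use a single search, and we do not know whether deeper nesting gives strictly more operators. We also do not know what must be added to $\mathcal L_\mu$ when the arguments themselves may be nested sets.

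## A Proofs

*Proof of Lemma 2.* Normal forms are closed under disjunction, after equalizing widths. So we may treat a single conjunction of constraints and split it into finitely many cases.

**Step 1: simple constraints.** Rewrite as follows:

- $x\in A$ as $un(\{x\},A,A)$, and $x\notin A$ as $\{x\}\parallel A$;
- $x=y$ as $un(\{x\},\{y\},\{y\})$, and $x\ne y$ as $\{x\}\parallel\{y\}$.

Name all subterms by fresh variables, expressing $B=\{x\sqcup A\}$ by $un(\{x\},A,B)$. Write $\emptyset$ as $[1,0]$, and $\{i\}$ as $[i,i]$ when $i$ is an integer. The remaining constraints are of three kinds:

- (i) $un$, $\parallel$, $size$ and $X=[i,j]$ applied to variables, and linear integer constraints;
- (ii) $X=\{y\}$, with $y$ a non-integer variable;
- (iii) equations between terms for ur-elements.

**Step 2: removing nesting.** A *pattern* consists of a sort-respecting equivalence $\sim$ on the non-integer variables and an acyclic relation $\prec$ on the classes of set variables. We keep only the patterns for which (iii) has a solution in which exactly the equivalent ur-variables are equal.

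Fix an infinite supply $T$ of tokens, and choose distinct tokens $\hat y$, one for each class. In the *flat system* of a pattern, set variables range over finite subsets of $\mathbb Z\cup T$. The system retains (i), replaces each constraint (ii) by $X=\{\hat y\}$, and drops (iii). For all set variables $Y,Z$ it also requires
$$Y=Z\iff Y\sim Z,\qquad\qquad\hat Y\in Z\iff Y\prec Z.$$

A solution of the original constraints determines a pattern, since membership is acyclic. Rename injectively by tokens the non-integer objects that are values of variables or elements of such values, sending the value of $y$ to $\hat y$. Applying this renaming to the elements of each set gives a flat solution with the same $\bar A,\bar z$.

Conversely, take a flat solution. Define a map $\iota$ on the integers, the tokens $\hat y$ and the other tokens that occur:

- $\iota$ fixes the integers;
- for an ur-variable $y$, $\iota(\hat y)$ is its value in a solution of (iii) with the given pattern;
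- tokens not of the form $\hat y$ are sent to distinct integer sets, each of larger cardinality than every set in the flat solution;
- for a set variable $Y$, $\iota(\hat Y)=\{\iota(e) : e\in Y\}$, by recursion on $\prec$.

This map is injective. By sorts and cardinalities, a collision must have the form $\iota(\hat Y)=\iota(\hat Z)$ for set variables $Y\not\sim Z$. Then $Y\ne Z$, say with $e\in Y\setminus Z$, and $\iota(e)=\iota(e')$ for some $e'\in Z$. This is another collision, whose value is an element of the previous value. Repeating the argument contradicts the well-foundedness of membership.

Assigning $\iota(\hat y)$ to each non-integer variable $y$ therefore satisfies (i)–(iii), and it leaves $\bar A,\bar z$ unchanged.

**Step 3: counting.** Fix a flat system. Tokens are interchangeable, so we may replace the singletons $\{\hat y\}$ by set variables constrained to be pairwise disjoint singletons in $T$.

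List $\ell$, $h$, and the expressions $i$ and $i+1$ for every integer variable $i$. Split into cases according to their order $x_1\le\dots\le x_k$. The *zones* are the intervals $[x_j,x_{j+1}-1]$, the set of all remaining integers, and $T$. The last two zones are infinite and disjoint from every $A_i$.

Introduce a nonnegative counter for each zone and each Venn region of the set variables, other than the region outside all of them. Each interval $[i,j]$ in the system is a union of zones. Hence every constraint is a Presburger condition on the counters and the integer variables. For instance, $X=[i,j]$ says that $X$ fills the zones inside $[i,j]$ and misses the others.

Given $\bar A$, the counters arise from some choice of the local sets if and only if the following conditions hold.

- For each colour $a\ne\emptyset$, the counters of the regions of colour $a$ add up to $p_a(x_{j+1})-p_a(x_j)$ in the $j$-th bounded zone, and to $0$ in each infinite zone.
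- The counters of the regions of colour $\emptyset$ add up to at most $p_\emptyset(x_{j+1})-p_\emptyset(x_j)$ in the $j$-th bounded zone.

These conditions are clearly necessary. They are sufficient because the points of one colour in one zone can be distributed freely among the regions of that colour.

Finally, let $x'_j$ be the point of $[\ell,h]$ nearest to $x_j$. Since $(\ell,h)$ is a frame,
$$p(x_j)=p(x'_j)+(x_j-x'_j)\,\varepsilon_\emptyset .$$
Define $\rho(\bar z,v,w,\bar u)$ as follows, reading $\ell$ and $h$ as the coordinate sums of $v$ and $w$. It states that $(v,w,\bar u)$ is admissible, and that there are values of the local integer variables and counters such that:

- the $x_j$ are in the chosen order;
- each $u_j$ has coordinate sum $x'_j$;
- all the conditions above hold with $u_j+(x_j-x'_j)\varepsilon_\emptyset$ in place of $p(x_j)$.

This is a Presburger formula with the required property, and the $x'_j$ are its witnesses. ∎
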